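\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\vp}{\varphi}
\newcommand{\hf}{\tfrac12}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathscr{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{\bf Exact Computation of Minimum Coverage Probability from Six Values of the Binomial Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To certify a sample size $n$ for estimating a binomial parameter in $[a,b]$ with a given margin of error, one must minimize the coverage probability over that interval. Chen showed that about $2n(b-a)$ values of the parameter are enough. We prove that six are enough, for every margin, every interval and every $n\ge625$. The reason is that the coverage probability, followed along either of its two lattices of jump points, has at most two valleys. The valleys do not depend on the interval and can be located with $O(\log n)$ binomial sums.

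For the margins used in practice we give the six points in closed form for all $n\ge100$. As an application, the exact minimum sample size for an unrestricted parameter is obtained from a number of binomial sums which stays bounded as the margin tends to zero.
\end{abstract}

\section{Introduction}

Choosing the number of trials needed to estimate an unknown probability is one of the most common tasks in the design of surveys, experiments and simulations. Let $K$ be the number of successes in $n$ independent trials with success probability $p$. For a margin of error $\vep\in(0,1)$, the coverage probability of the estimate $K/n$ is
\[
C(p)=\Pr\{|K/n-p|<\vep\}.
\]
Suppose that $p$ is known to lie in $[a,b]$, where $0\le a<b\le1$, and that a confidence level $1-\delta$ is required. We call $n$ adequate if $C(p)>1-\delta$ throughout $[a,b]$. Chen \cite{Chen} proved that adequacy can be decided by evaluating $C$ on a finite set, whose size grows linearly with $n$. This leaves the following question.

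\bigskip
{\it Is there an easily located set of parameter values, of size independent of $n$, $\vep$, $a$ and $b$, on which the coverage probability attains its minimum over $[a,b]$?}
\bigskip

We answer this question affirmatively. Section 2 gives the reduction to six points for arbitrary margins. Section 3 makes the points explicit for small margins, and Section 4 applies the result to the minimum sample size. We conclude in Section 5 and collect the proofs in the Appendices.

As in \cite{Chen}, we write $B(n,k,p)=\binom nk p^k(1-p)^{n-k}$, which is zero unless $0\le k\le n$, and $S(n,k,l,p)=\sum_{i=k}^l B(n,i,p)$. We call the latter a binomial sum. The standard normal distribution function is $\Phi$, and $\mathscr K(x,p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$.

\section{Reduction for Arbitrary Margins of Error}

The function $C$ jumps whenever $n(p\pm\vep)$ crosses an integer in $[0,n]$, which makes its exact minimization awkward; see Rahme and Joseph \cite{RJ}. Theorem 1 of \cite{Chen} states that its minimum over $[a,b]$ is attained on
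\begin{equation}\label{old}
\{a,b\}\cup\{\tfrac\ell n+\vep\in(a,b):\ell\in\mathbb Z\}\cup\{\tfrac\ell n-\vep\in(a,b):\ell\in\mathbb Z\},
\end{equation}
a set with fewer than $2n(b-a)+4$ elements. Gamrot \cite{Gamrot} extended this reduction to range-preserving estimators, and Chen and Chen \cite{CC} extended it to other discrete distributions. Their sets also grow linearly with $n$. The recursive bounds of \cite{Chen} make most evaluations cheaper, but still visit every point of (\ref{old}).

To discard points, one needs the shape of $C$ along (\ref{old}). Chen observed numerically that these values tend to fall as $p$ approaches $\hf$. The closest rigorous results known to us concern a single tail: Chv\'atal's conjecture that $S(n,0,k,\frac kn)$ is smallest for $k$ nearest to $\frac{2n}3$ was proved by Janson \cite{Janson} for large $n$, and by Sun \cite{Sun} and Barabesi, Pratelli and Rigo \cite{BPR} for all $n\ge2$. The difficulty in our problem is that $1-C$ is a sum of two tails which peak at different places, and a sum of two unimodal sequences can have any number of modes.

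Define
\[
r=\lceil2n\vep\rceil-1,\qquad s=\frac{r+1}2-n\vep\in[0,\hf),\qquad p_\ell=\frac\ell n+\vep .
\]
Let $\LL=\{\ell\in\mathbb Z:0<p_\ell<1\}$ and $\mathscr P=\{p_\ell:\ell\in\LL\}$. The two lattices in (\ref{old}) are the parts of $\mathscr P$ and $1-\mathscr P$ lying in $(a,b)$. By symmetry, both are described by the single sequence
\[
c(\ell)=C(p_\ell)=C(1-p_\ell)=S(n,\ell+1,\ell+r,p_\ell),\qquad \ell\in\LL .
\]

\begin{theorem}\label{main}
Let $n\ge625$ and $0<\vep<1$. There are indices $\ell_1\le\ell_0\le\ell_2$ in $\LL$, depending only on $n$ and $\vep$, with the following properties.

(I) The sequence $c(\ell)$ is non-increasing for $\ell\le\ell_1$, non-decreasing for $\ell_1\le\ell\le\ell_0$, non-increasing for $\ell_0\le\ell\le\ell_2$, and non-decreasing for $\ell\ge\ell_2$.

(II) For all $0\le a<b\le1$, the minimum of $C$ over $[a,b]$ is attained on the following set of at most six points: $a$, $b$ and, for $i=1,2$, the point of $\mathscr P\cap(a,b)$ nearest to $p_{\ell_i}$ and the point of $(1-\mathscr P)\cap(a,b)$ nearest to $1-p_{\ell_i}$. An empty intersection contributes no point. In particular, the minimum over $[0,1]$ is $\min\{c(\ell_1),c(\ell_2)\}$.

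(III) The indices can be found by evaluating $O(\log n)$ binomial sums, with an absolute implied constant.
\end{theorem}

The proof is in Appendix A. Once $\ell_1$ and $\ell_2$ are known, they serve for all intervals $[a,b]$.

The second valley cannot be dispensed with. Fix $\vep<\hf$. If $n\to\infty$ and $p_\ell\to p\in(\vep,1-\vep)$, the standard large deviation estimate gives
\[
-\tfrac1n\ln[1-c(\ell)]\to\min\{\mathscr K(p+\vep,p),\,\mathscr K(p-\vep,p)\}.
\]
The derivative of $\mathscr K(p+\vep,p)$ at $p=\hf$ is $\ln\frac{1+2\vep}{1-2\vep}-4\vep>0$. By symmetry, the limit has a strict local maximum at $\hf$. Hence, for all large $n$, there are terms of the sequence on both sides of the center which are smaller than the central term.

\section{Explicit Solution for Small Margins of Error}

In most applications $n\vep^2$ is moderate and $\vep$ is small. No search is then needed.

\begin{theorem}\label{explicit}
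Let $n\ge100$ and $r^4\le n^3$; the latter condition holds if $16n\vep^4\le1$. Define
\[
\ell^*=\frac{n-r-1}2+\frac{3sr^2n^2}{9n^3-r^4}.
\]
Then $c(\ell)$ is non-increasing for $\ell\le\lfloor\ell^*\rfloor$ and non-decreasing for $\ell\ge\lfloor\ell^*\rfloor+1$. Consequently, statements (I) and (II) of Theorem \ref{main} hold with $\ell_1=\lfloor\ell^*\rfloor$ and $\ell_2=\lfloor\ell^*\rfloor+1$.
\end{theorem}

The proof is in Appendix B. All fifteen sample sizes in Table 1 of \cite{Chen} satisfy the hypotheses, and four of them appear in Table \ref{tab}. For each, the roughly $n$ binomial sums required by (\ref{old}) and symmetry are replaced by two. One cannot simply take the lattice point closest to $\hf$: in the second row that point is $p_{110}$, which is not one of the two candidates.

\begin{table}[ht]
\caption{Location of the Minimum for $[a,b]=[0,1]$}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c||c|c|c|}
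\hline
$\vep$&$\delta$&$n$&$r$&$s$&$\ell_1,\ \ell_2$\\ \hline\hline
0.1&0.05&101&20&0.4&40, 41\\ \hline
0.1&0.001&276&55&0.4&111, 112\\ \hline
0.01&0.05&9651&193&0.49&4729, 4730\\ \hline
0.001&0.001&2707001&5414&0.499&1350794, 1350795\\ \hline
\end{tabular}
\end{center}
\end{table}

Theorems \ref{main} and \ref{explicit} leave out only $n<100$ and some cases with $n<625$ and $\vep>0.1$. We do not claim the bound of six points there. In those cases (\ref{old}) itself has bounded size, so the question of Section 1 has a positive answer for all $n$ and $\vep$.

\section{Determination of Minimum Sample Size}

Adequacy is not monotone in $n$, and the procedure of \cite{Chen} tries $n=2,3,\dots$ in turn. Our analysis shortens this search as well.

\begin{theorem}\label{size}
Let $[a,b]=[0,1]$, $\vep\le0.1$, $\delta\le0.05$ and $9\vep^2\ln\frac2\delta\le1$. Define $z$ by $\Phi(-z)=\frac\delta2$. Then the smallest adequate sample size $N$ satisfies $101\le N\le\frac1{16\vep^4}$, and
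\[
N=\Big\lfloor\frac k{2\vep}\Big\rfloor+1\quad\text{for an integer $k$ with}\quad \frac{z^2}{2\vep}-2z^2\vep-7<k<\frac{z^2}{2\vep}+5 .
\]
\end{theorem}

The proof is in Appendix C. There are fewer than $13+2z^2\vep$ candidates, and Theorem \ref{explicit} tests each candidate in $[101,\frac1{16\vep^4}]$ with two sums. At the $95\%$ level, at most $26$ binomial sums therefore determine $N$ for any $\vep\le0.1$. When $\frac1{2\vep}$ is an integer, the theorem gives $N\equiv1$ modulo $\frac1{2\vep}$, a pattern visible in every entry of Table 1 of \cite{Chen}.

\section{Conclusion}

Although the coverage probability has on the order of $n$ jumps, its values along each lattice of jumps form at most two valleys once $n\ge625$. This reduces its exact minimization over any interval to six evaluations, after a search of logarithmic length. For the usual margins and confidence levels the search is replaced by a formula, and the minimum sample size for an unrestricted parameter is confined to a short explicit list.

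\appendix

\section{Proof of Theorem \ref{main}}

We first express the increments of each tail as an integral over one lattice cell. This device is familiar from the work on Chv\'atal's conjecture; see \cite{BPR}. The main step, Lemma \ref{key}, then compares the increments of the two tails. Up to and including Lemma \ref{single}, we assume only that $r\ge2$.

Put $\ka=r/n$, $\tau_1=\frac r2+s$ and $\tau_2=\frac r2-s$, so that $\hf<\tau_2\le\tau_1<\tau_2+1$. For $x\in(\hf,n-\hf)$ and $v\in[-\hf,\hf]$, write
\begin{gather*}
y=n-x,\qquad u=x+v,\qquad w=y-v,\qquad J(v)=\frac1u+\frac1w,\\
q(v)=v+\frac un-\frac12=\frac{x-\frac n2+(n+1)v}n .
\end{gather*}
Integrals without limits are over $v\in[-\hf,\hf]$. Extend $B(n,k,p)$ to real $k\in[0,n]$ by the gamma function. Then
\begin{equation}\label{dB}
\partial_vB(n,k,\tfrac un)=(k-u)J\,B(n,k,\tfrac un).
\end{equation}
Let $B_1(v)=B(n,x+\tau_1,\frac un)$ and $B_2(v)=B(n,x-\tau_2,\frac un)$, and define
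\[
W_1=B_1'=(\tau_1-v)JB_1,\qquad W_2=-B_2'=(\tau_2+v)JB_2,\qquad A_i(x)=\int W_i .
\]
Thus $A_1>0$ exactly when $x\le n-\tau_1$, and $A_2>0$ exactly when $x\ge\tau_2$. If both hold, then
\begin{equation}\label{ratio}
\frac{B_2(0)}{B_1(0)}=\Big(\frac yx\Big)^r\prod_{i=1}^r\frac{x-\tau_2+i}{y-\tau_1+i}.
\end{equation}
For $\tau\in\{\tau_1,\tau_2\}$, let
\[
h(v,x)=\ln\frac{(\tau-v)J(v)}{J(0)}+\int_0^v(\tau-v')J(v')\,dv' .
\]
With $\sigma=\tau-v$, we have
\begin{equation}\label{hv}
h_v=-\frac1\sigma+\frac{\sigma-1}u+\frac{\sigma+1}w .
\end{equation}
Let $\E$ refer to the density of $v$ proportional to $e^{h}$, and set
\[
\vp(\tau,x)=x-\tfrac n2+(n+1)\E v,\qquad \vp_1(x)=\vp(\tau_1,x),\qquad\vp_2(x)=\vp(\tau_2,n-x).
\]
By (\ref{dB}), $W_1(v)=J(0)B_1(0)e^{h(v,x)}$ with $\tau=\tau_1$, and $W_2(-v)=J(0)B_2(0)e^{h(v,y)}$ with $\tau=\tau_2$. Hence $n\int qW_1=A_1\vp_1$ and $n\int qW_2=-A_2\vp_2$.

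Increasing the logarithmic derivative of a density on $[-\hf,\hf]$ increases its mean. The density proportional to $e^{\lambda v}$ has mean $m(\lambda)=\hf\coth\frac\lambda2-\frac1\lambda=\sum_{j\ge1}\frac{2\lambda}{\lambda^2+4\pi^2j^2}$, so
\begin{equation}\label{m}
\frac\lambda{12}-\frac{\lambda^3}{720}\le m(\lambda)\le\frac\lambda{12}\qquad(\lambda\ge0).
\end{equation}

\begin{lemma}\label{incr}
Let $\ell,\ell+1\in\LL$ and $x=x_\ell:=np_\ell+\hf$, so that $x-\tau_2=\ell+1$ and $x+\tau_1=\ell+r+1$. Then
\begin{align*}
A_1\vp_1/n&=S(n,\ell+r+1,n,p_\ell)-S(n,\ell+r+2,n,p_{\ell+1}),\\
A_2\vp_2/n&=S(n,\ell+1,n,p_\ell)-S(n,\ell+2,n,p_{\ell+1}),
\end{align*}
and $\Delta_\ell:=c(\ell+1)-c(\ell)=\int q\,(W_1+W_2)=(A_1\vp_1-A_2\vp_2)/n$.
\end{lemma}

\begin{proof}
For an integer $k$, let $\Gamma_k(v)=S(n,k,n,\frac un)-(\hf+v)B(n,k,\frac un)$. Since $\partial_vS(n,k,n,\frac un)=B(n-1,k-1,\frac un)=\frac kuB(n,k,\frac un)$, formula (\ref{dB}) gives
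\begin{equation}\label{Gam}
\Gamma_k'(v)=-q(v)\,\partial_vB(n,k,\tfrac un).
\end{equation}
Also $\Gamma_k(-\hf)=S(n,k,n,p_\ell)$ and $\Gamma_k(\hf)=S(n,k+1,n,p_{\ell+1})$. Integrate (\ref{Gam}) for $k=\ell+r+1$ and for $k=\ell+1$, and subtract.
\end{proof}

\begin{lemma}\label{single}
If $\hf<x<x'\le n-\tau$ and $\vp(\tau,x)\ge0$, then $\vp(\tau,x')>0$.
\end{lemma}

\begin{proof}
Let $f(v)=\big(\frac u{x-1/2}\big)^{x+\tau}$ and $g(v)=\big(\frac w{y-1/2}\big)^{y-\tau}$. Then $(fg)'$ is a positive multiple of $e^h$, and $\frac un(fg)'=fg+fg'$. Since $f(-\hf)=g(\hf)=1$, the sign of $\vp(\tau,x)$ is that of
\[
\int q\,(fg)'=g(-\hf)+\int fg'=1-\int(f-1)|g'| .
\]
Now $f(v)=\exp\int_{-1/2}^v\frac{x+\tau}u$ and $|g'(v)|=\frac{y-\tau}w\exp\int_v^{1/2}\frac{y-\tau}w$. For fixed $v$, the quantities $\frac{x+\tau}u=1+\frac\sigma u$ and $\frac{y-\tau}w=1-\frac\sigma w$ are non-negative and strictly decreasing in $x\le n-\tau$. Therefore $\int(f-1)|g'|$ is strictly decreasing in $x$.
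\end{proof}

In Lemmas \ref{range}--\ref{edge} we assume $n\ge625$ and $n^{3/4}<r\le n$. Then $r>125$ and $1/r<\ka/25$, so that
\[
0.484r\le\sigma-1<\sigma+1\le0.516r .
\]
By (\ref{hv}), $h_v\ge4(\sigma-1)/n-1/\sigma>\ka$. So $e^h$ is increasing in $v$, and (\ref{m}) gives $(n+1)\E v>0.08r>10$. Consequently,
\begin{equation}\label{pos}
\vp(\tau,x)>x-\tfrac n2+10,\qquad\vp_1+\vp_2>0 .
\end{equation}
Put $\Lambda=\max\{1,3\ka\}\in[1,3]$ and
\[
I=\{x\in[\tau_2,n-\tau_1]:\vp_1(x)>0,\ \vp_2(x)>0\}.
\]
By Lemma \ref{single}, $I$ is an interval.

\begin{lemma}\label{range}
For $x\in I$ we have $|x-\frac n2|\le\min\{0.14n,\,0.19r\}$ and $\vp_1+\vp_2\le0.38r$.
\end{lemma}

\begin{proof}
Take $\tau=\tau_1$. Since $x>\tau-1$, we have $\sigma\le u+2$; also $u>61$. The right side of (\ref{hv}) increases with $\sigma$, so $h_v\le\frac{n+3}w+\frac2{u(u+2)}$. If $x\le0.36n$, this is less than $1.6$, and then $\vp_1(x)\le-0.14n+1.6(n+1)/12<0$. Hence $x>0.36n$. The same argument with $\tau_2$ gives $y>0.36n$.

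It follows that $u,w\ge0.357n$. Thus $h_v\le(\sigma+1)J\le2.25\ka$ and $(n+1)\E v\le0.19r$, both for $(\tau_1,x)$ and for $(\tau_2,y)$. The remaining claims follow from the definition of $\vp$.
\end{proof}

\begin{lemma}\label{deriv}
Let $|x-\frac n2|\le0.14n+1$ and $L(\tau,x)=\ln\int e^h$. With primes denoting derivatives in $x$,
\begin{gather*}
|\vp'-1|\le0.151\Lambda,\qquad\frac{|\vp''|}{\vp'}\le\frac{1.43\Lambda^3}n,\qquad\frac{|\vp'''|}{\vp'}\le\frac{13.7\Lambda^4}{n^2},\\
|L'|\le\frac{0.675\Lambda}n,\qquad|L'''|\le\frac{37\Lambda^3}{n^3}.
\end{gather*}
\end{lemma}

\begin{proof}
We have $u,w\ge0.357n$, $0<\sigma\pm1\le0.172\Lambda n$ and
\[
\partial_x^jh_v=j!\Big[\frac{(-1)^j(\sigma-1)}{u^{j+1}}+\frac{\sigma+1}{w^{j+1}}\Big].
\]
The two terms have opposite signs for odd $j$, and $u+w=n$. So $h',h'',h'''$ are Lipschitz in $v$ with constants $1.35\Lambda/n$, $9\Lambda/n^2$ and $64\Lambda/n^3$. They vanish at $v=0$.

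Since $\hf-v$ has a decreasing density on $[0,1]$, Khinchin's representation writes it as the product of a uniform variable on $[0,1]$ and an independent $V\in[0,1]$. Thus $\Var v\le\frac13\E V-\frac14(\E V)^2\le\frac19$. By the Cauchy--Schwarz inequality, a joint cumulant of two or three $1$-Lipschitz functions of $v$ is at most $\frac19$ in absolute value. For four functions the bound is $\frac19+\frac3{81}=\frac4{27}$. Differentiation gives
\begin{gather*}
(\E v)'=\cum(v,h'),\qquad(\E v)''=\cum(v,h'')+\cum(v,h',h'),\\
(\E v)'''=\cum(v,h''')+3\cum(v,h',h'')+\cum(v,h',h',h'),\\
L'=\E h',\qquad L'''=\E h'''+3\cum(h',h'')+\cum(h',h',h').
\end{gather*}
These yield the bounds on $\vp'$, $L'$ and $L'''$, together with $|\vp''|\le1.21\Lambda^2/n$ and $|\vp'''|\le11.6\Lambda^3/n^2$. Finally, $\vp'\ge1-0.151\Lambda\ge0.849/\Lambda$.
\end{proof}

On $I$ define
\[
R(x)=\ln\frac{A_1\vp_1}{A_2\vp_2},
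\]
so that $\Delta_\ell$ has the sign of $R(x_\ell)$ when $x_\ell\in I$. Let $e_i=i-\frac{r+1}2$, $M_1=x+\hf+s$, $M_2=y+\hf-s$ and
\[
g(M)=\sum_{i=1}^r\frac1{M+e_i}-\frac rM=\sum_{i=1}^r\frac{e_i^2}{M(M-e_i)(M+e_i)} .
\]
By (\ref{ratio}), $R'=H-G+F$, where
\begin{gather*}
H=\alpha_1+\alpha_2,\qquad\alpha_1=\frac{\vp'(\tau_1,x)}{\vp(\tau_1,x)},\qquad\alpha_2=\frac{\vp'(\tau_2,y)}{\vp(\tau_2,y)},\qquad G=g(M_1)+g(M_2),\\
F=r\Big(\frac1x-\frac1{M_1}\Big)+r\Big(\frac1y-\frac1{M_2}\Big)+L'(\tau_1,x)+L'(\tau_2,y).
\end{gather*}
The first two terms of $F$ are convex in $x$, and their sum is at most $r/(0.36n)^2$. Hence
\begin{equation}\label{F}
F\le4\Lambda/n,\qquad F''\ge-74\Lambda^3/n^3 .
\end{equation}
Let $\rho=1+\min\{x-\tau_2,y-\tau_1\}\ge1$, which is the smallest of the numbers $M_j\pm e_i$. Then $G\ge\sum_{i=0}^{r-1}\frac1{\rho+i}-2\ge\ln\frac r\rho-2$. If $\ka>\frac23$, then $\ln r>6.03$ and $F<0.02$, so
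\begin{equation}\label{log}
G-F\ge4-\ln\rho\qquad(\ka>\tfrac23).
\end{equation}

\begin{lemma}\label{key}
If $x\in I$ and $R'(x)\ge0$, then $R'''(x)>0$.
\end{lemma}

\begin{proof}
The hypothesis says that $H\ge G-F$. We first show that
\begin{equation}\label{H}
nH\ge26\Lambda^3 .
\end{equation}
If $\ka\le\frac13$, Lemmas \ref{range} and \ref{deriv} give $H\ge4(0.849)/(0.38r)\ge26/n$. If $\ka>\frac13$, we use $M_1+M_2=n+1$ to obtain
\[
G\ge\frac{r^3-r}{12}\big(M_1^{-3}+M_2^{-3}\big)\ge\frac{4(r^3-r)}{3(n+1)^3}\ge1.326\ka^3 .
\]
Since $F\le12\ka/625\le0.173\ka^3$, it follows that
\begin{equation}\label{H2}
H\ge1.15\ka^3\qquad(\ka>\tfrac13),
\end{equation}
which implies (\ref{H}).

By (\ref{H}) and Lemma \ref{deriv}, $|\vp''|/\vp'\le0.055H$ and $|\vp'''|/\vp'\le0.021H^2$. For $\alpha=\vp'/\vp$ we have $\alpha''=2\alpha^3-3\alpha^2\vp''/\vp'+\alpha\vp'''/\vp'$. Since $H(\alpha_1^2+\alpha_2^2)\le2(\alpha_1^3+\alpha_2^3)$ and $\alpha_1^3+\alpha_2^3\ge H^3/4$,
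\[
H''\ge1.67(\alpha_1^3+\alpha_2^3)-0.021H^3\ge0.396H^3 .
\]
Also $F''\ge-0.005H^3$ by (\ref{F}) and (\ref{H}). It therefore suffices to prove that $G''\le0.3H^3$.

Each summand of $g$ is a constant multiple of the reciprocal of a product of three linear factors, all at least $\rho$. Hence $G''\le12G/\rho^2$. Moreover, $G\le H+F\le\frac{15}{13}H$. So $G''\le0.3H^3$ whenever $\rho H\ge7$. By Lemma \ref{range}, $\rho\ge n(0.5-0.69\ka)$. There are three cases.

Case (i): $\ka\le\frac13$. Then $\rho H\ge0.27\cdot26>7$.

Case (ii): $\frac13<\ka\le\frac23$. By (\ref{H2}), $\rho H\ge718\ka^3(0.5-0.69\ka)$. This function of $\ka$ is log-concave and exceeds $7$ at both endpoints.

Case (iii): $\ka>\frac23$. If $\rho\ge21$, then $\rho H\ge21\cdot0.34>7$ by (\ref{H2}). If $2.5\le\rho\le21$, then (\ref{log}) gives $\rho H\ge\rho(4-\ln\rho)$, which is concave and exceeds $7$ at both endpoints. If $\rho<2.5$, then $H>3$ by (\ref{log}), and the first formula for $g$ gives $G''\le4\sum_{j\ge1}j^{-3}<5<0.3H^3$.
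\end{proof}

\begin{lemma}\label{edge}
If $\tau_2\in I$ and $\vp_1(\tau_2-1)>0$, then $R'(\tau_2)<0$. If $n-\tau_1\in I$ and $\vp_2(n-\tau_1+1)>0$, then $R'(n-\tau_1)<0$.
\end{lemma}

\begin{proof}
In either case $\rho=1$, and Lemma \ref{range} gives $r\ge0.72n-1>\frac23n$. So $G-F\ge4$. By Lemma \ref{deriv}, $0.547\le\vp'\le1.453$. In the first case it follows that $\vp_1(\tau_2)>0.547$, while $\vp_2(\tau_2)>9$ by (\ref{pos}), because $n-\tau_2\ge\frac{n-1}2$. Thus $H\le1.453(\frac1{0.547}+\frac19)<3$. In the second case the roles of $\vp_1$ and $\vp_2$ are exchanged, and we use $n-\tau_1\ge\frac{n-1}2$.
\end{proof}

We can now prove Theorem \ref{main}. If $r^4\le n^3$, statements (I) and (III) follow from the monotonicity in Theorem \ref{explicit}, whose proof does not use Lemmas \ref{range}--\ref{edge}. So let $r^4>n^3$. Among the indices of the increments $\Delta_\ell$, define
\[
\mathscr A=\{\ell:x_\ell\le n-\tau_1,\ \vp_1(x_\ell)\le0\},\qquad\mathscr B=\{\ell:x_\ell\ge\tau_2,\ \vp_2(x_\ell)\le0\}.
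\]
By Lemma \ref{single}, $\mathscr A$ is an initial segment and $\mathscr B$ is a final segment. If $A_1$ and $A_2$ are both positive at some point, then $r\le n$ and (\ref{pos}) applies. Hence $\Delta_\ell\le0$ on $\mathscr A$ and $\Delta_\ell\ge0$ on $\mathscr B$. Outside $\mathscr A\cup\mathscr B$, each $A_i\vp_i$ is non-negative, and it is positive exactly when $A_i>0$.

Statement (I) is equivalent to the absence of indices $i<j<k<l$ with
\[
\Delta_i>0,\qquad\Delta_j<0,\qquad\Delta_k>0,\qquad\Delta_l<0 .
\]
Suppose that such indices exist. Since $i\notin\mathscr A$ and $l\notin\mathscr B$, none of the four lies in $\mathscr A\cup\mathscr B$. The signs at $j$ and $k$ then force $\tau_2\le x_j<x_k\le n-\tau_1$. Thus $r<n$, both points lie in $I$, and $R(x_j)<0<R(x_k)$. So $R'>0$ somewhere in $(x_j,x_k)$.

If $x_i\ge\tau_2$, then $x_i\in I$ and $R(x_i)>0$, so $R'<0$ somewhere in $(x_i,x_j)$. Otherwise $x_i\le\tau_2-1$, because $x_i-\tau_2$ is an integer. Lemma \ref{single} then gives $\tau_2\in I$ and $\vp_1(\tau_2-1)>0$, so $R'(\tau_2)<0$ by Lemma \ref{edge}. In both cases $R'$ is negative at a point of $I$ not exceeding $x_j$. In the same way, using $l$, it is negative at a point of $I$ not less than $x_k$. Therefore $R'$ has a positive interior local maximum, which contradicts Lemma \ref{key}. This proves (I).

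For (II), consider any block of consecutive indices in $\LL$. By (I), the minimum of $c$ on the block is attained at the index nearest to $\ell_1$ or at the index nearest to $\ell_2$. Apply this to $\{\ell:p_\ell\in(a,b)\}$ and $\{\ell:1-p_\ell\in(a,b)\}$, and use Chen's reduction to (\ref{old}).

For (III), Lemma \ref{incr} expresses $A_1\vp_1$ and $A_2\vp_2$ at $x_\ell$ through four binomial sums. So $\mathscr A$ and $\mathscr B$ are found by bisection. Outside these sets the sign of $\Delta_\ell$ is then known, except on the block $\ell'\le\ell\le\ell''$ where $x_\ell\in I$. Put $D_\ell=R(x_{\ell+1})-R(x_\ell)$ for $\ell'\le\ell<\ell''$, and $D_{\ell'-1}=D_{\ell''}=\infty$.

Suppose that $\ell'\le\ell<\ell''$ and $D_\ell>0$. The maximum of $R'$ on $[x_\ell,x_{\ell+1}]$ is positive, so by Lemma \ref{key} it is attained at an endpoint. If this is $x_\ell$, the same lemma forces $R'$ to be positive and strictly decreasing on $I\cap(-\infty,x_\ell]$, and so $D_k$ is strictly decreasing for $k\le\ell$. If it is $x_{\ell+1}$, then $D_k$ is strictly increasing for $k\ge\ell$. It follows that the condition $D_{\ell-1}>D_\ell>0$ holds on an initial segment, the condition $D_{\ell+1}>D_\ell>0$ holds on a final segment, and $D_\ell\le0$ elsewhere. Two bisections therefore divide the block into at most three parts on which $R(x_\ell)$ is monotone. At most six further bisections give the sign of every $R(x_\ell)$, and hence $\ell_1,\ell_0,\ell_2$. \qed

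\section{Proof of Theorem \ref{explicit}}

Let $\ka=r/n$, $\eta=n^{-1/2}$, $Z=r^2/n$ and $\beta=Z\ka^2/9$. The hypotheses give
\[
\ka^2\le\eta\le0.1,\qquad Z\eta\le1,\qquad\beta\le\tfrac19 .
\]
For $\ell,\ell+1\in\LL$, put
\[
t=\ell+1+\frac{r-n}2\in\hf\mathbb Z,\qquad t^*=\frac{sZ}{3(1-\beta)}\in\Big[0,\frac{3Z}{16}\Big].
\]
Since $t-t^*=\ell+\hf-\ell^*$, it suffices to show that
\begin{equation}\label{goal}
\Delta_\ell\le0\ \text{ if }t\le t^*-\hf,\qquad\Delta_\ell\ge0\ \text{ if }t>t^*+\hf .
\end{equation}
Statement (I) then holds with $\ell_0\in\{\ell_1,\ell_2\}$, and (II) follows from (I) as in Appendix A. If $r=0$, then $c$ vanishes identically and (\ref{goal}) is trivial.

\begin{lemma}
Assertion (\ref{goal}) holds for $r=1$.
\end{lemma}

\begin{proof}
Let $k=\ell+1\ge1$ and $k'=n-k-1\ge0$, so that $t=(k-k')/2$. Then $\ln\frac{c(\ell+1)}{c(\ell)}=U(k,-s)-U(k',s)$, where
\[
U(k,\sigma)=(k+1)\ln(k+1+\sigma)-k\ln(k+\sigma)-\ln(k+1).
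\]
We have $\partial_\sigma U=\frac\sigma{(k+\sigma)(k+1+\sigma)}$ and $U(k,1)=U(k+1,0)$. Moreover, $U(k,-\hf)\le U(k,1)$. This is an equality for $k=1$, and for $k\ge2$ it follows from
\[
U(k,-\hf)-U(k,0)\le\frac1{2(4k^2-1)}\le\frac1{2(k+1)(k+2)}\le U(k,1)-U(k,0).
\]
Hence $U(k,0)\le U(k,-s)\le U(k+1,0)$ and $U(k',0)\le U(k',s)\le U(k'+1,0)$. Since $U(j,0)$ increases with $j$, we get $\Delta_\ell\le0$ for $t<0$ and $\Delta_\ell\ge0$ for $t>0$. This suffices because $0\le t^*<\hf$.
\end{proof}

From now on $r\ge2$. We use the notation of Appendix A with $x=x_\ell=\frac n2+t-s$.

\begin{lemma}
Assertion (\ref{goal}) holds if $|x-\frac n2|\ge0.17n$.
\end{lemma}

\begin{proof}
At the point $0.67n$, formula (\ref{hv}) gives $h_v>-1/\sigma$. Comparison with the density proportional to $\tau-v$ yields $\E v\ge-\frac1{12\tau}\ge-\frac16$, so $\vp(\tau,0.67n)>0$. At the point $0.33n$ we have $h_v\le(\sigma+1)J<1$, so $\vp(\tau,0.33n)\le-0.17n+\frac{n+1}{12}<0$. By Lemmas \ref{incr} and \ref{single}, $\Delta_\ell\ge0$ for $x\ge0.67n$ and $\Delta_\ell\le0$ for $x\le0.33n$. In these two ranges $t>t^*+\hf$ and $t<-\hf$, respectively.
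\end{proof}

Assume henceforth that $|x-\frac n2|\le0.17n$. Define
\[
\zeta=\frac{|2x-n|+1}n\le0.35,\qquad\gamma=\frac1{1-\zeta^2}\le1.14,\qquad\bar J=\frac{4\gamma}n\le0.0456 .
\]
Then $2|t|/n\le\zeta\le2(|t|+1)/n$. For all $v$, we have $4/n\le J\le\bar J$ and $|J'|\le\zeta J^2$. Let $\psi=\hf\ln(B_1/B_2)$, so that $\psi'=rJ/2$, and put
\[
P=-\frac{\psi(0)}{2\ka},\qquad\theta=\frac{\tanh(2\ka P)}{2\ka}.
\]
Note that $\theta$ lies between $0$ and $P$, and is an increasing $1$-Lipschitz function of $P$.

\begin{lemma}\label{Plem}
We have $P=\gamma_1s+\varpi t$, where $1\le\gamma_1\le\gamma$ and $\frac{\ka^2}3-1.85\eta^2\le\varpi\le0.81\ka^2$. If $\zeta\le1.05\eta$, then $\varpi\le\frac{\ka^2}3(1+1.61\eta)$.
\end{lemma}

\begin{proof}
By (\ref{ratio}), $4\ka P=r\int_0^sJ\,dv+\Theta(t)$, where
\[
\Theta(t)=\sum_{i=1}^r\ln\frac{\frac{n-r}2+t+i}{\frac{n-r}2-t+i}-r\ln\frac{n+2t}{n-2t}.
\]
The integral accounts for $\gamma_1s$. Since $\Theta(0)=0$, we can take $\varpi=\Theta'(t')/(4\ka)$ with $|t'|\le|t|$. Here $\Theta'(t')=f(\frac n2+t')+f(\frac n2-t')$, with $f(M)=\sum_{i=1}^r\frac1{M-r/2+i}-\frac rM$. Put $\alpha=\frac r{2M}$. Comparing the sum with an integral, by monotonicity and by the trapezoidal rule, gives
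\[
-\frac r{2M^2(1-\alpha^2)}\le f(M)-2(\artanh\alpha-\alpha)\le0 .
\]
Furthermore,
\[
\frac{\alpha^3}3\le\artanh\alpha-\alpha\le\frac{\alpha^3}3\Big(1+\frac{0.6\alpha^2}{1-\alpha^2}\Big).
\]
The two values of $\alpha$ are $\ka/(1\pm2t'/n)$. By convexity in $t'$,
\[
\frac{\ka^2}3-\frac1{2n}\sum_\pm\frac1{(1\pm\zeta)^2-\ka^2}\le\varpi\le\frac{\ka^2}6\Big(1+\frac{0.6\ka^2}{(1-\zeta)^2-\ka^2}\Big)\sum_\pm\frac1{(1\pm\zeta)^3}.
\]
The general bounds follow from $\zeta\le0.35$ and $\ka^2\le0.1$. If $\zeta\le1.05\eta$, the right side is at most $\frac{\ka^2}3(1+0.857\eta)(1+0.69\eta)$.
\end{proof}

Let $\lambda=rJ(0)/2\in[2\ka,2\gamma\ka]$, so that $\lambda^2\le0.52$. Let $m_j$ be the $j$th moment of the density proportional to $e^{\lambda v}$. Then $m_1=m(\lambda)$, and integration by parts gives $m_2=\frac14-2m_1/\lambda$. By (\ref{m}), $1\le12m_2\le1.0174$ and $2m_1/r\le0.38/n$. Define
\[
d=\frac{4s\theta}n+\frac{2m_1}r,\qquad\nu_1=\frac{6(n+1)m_1}{r(1-d)},\qquad\nu_2=\frac{12(n+1)m_2}{n(1-d)} .
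\]
Lemma \ref{Plem} gives $|\theta|\le0.57+0.081|t|\le0.02n$, so $|d|\le0.05$. By (\ref{m}),
\begin{equation}\label{nu}
1-\frac{\lambda^2}{60}\le(1-d)\nu_1\le(1+\eta^2)\gamma,\qquad1+\eta^2\le(1-d)\nu_2\le1.028 .
\end{equation}
In particular, $0<\nu_1\le1.213$ and $0<\nu_2\le1.083$.

\begin{lemma}\label{Om}
The increment $\Delta_\ell$ has the sign of
\[
\Omega=t-s+\frac{\nu_1s+\nu_2\theta-Z\nu_1\theta}3+\chi,
\]
where $0.29s-0.09-0.84\zeta\le\chi\le0.37\gamma s+0.09+0.84\zeta$.
\end{lemma}

\begin{proof}
By Lemma \ref{incr}, $\Delta_\ell$ has the sign of $t-s+(n+1)\bar v$, where $\bar v$ is the mean of the density proportional to $W=W_1+W_2$. With $\omega=J\sqrt{B_1B_2}$, we have
\[
W=\omega\,[(\tau_1-v)e^\psi+(\tau_2+v)e^{-\psi}],\qquad(\ln\omega)'=J'/J+(s-v)J .
\]
Let $W_0$ be the expression in brackets with $\psi$ replaced by $\psi(0)+\lambda v$. Put $T=2\ka\theta=-\tanh\psi(0)$. Up to a common factor, the even and odd parts of $W_0$ are
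\[
(\tfrac r2-sT)\cosh\lambda v-v\sinh\lambda v\qquad\text{and}\qquad(s-\tfrac{rT}2)\sinh\lambda v+Tv\cosh\lambda v .
\]
So the density proportional to $W_0$ has mean and second moment
\[
\mu=\frac{2sm_1/r-Tm_1+4\theta m_2/n}{1-d}\qquad\text{and}\qquad m_2+\frac{2(m_1m_2-m_3)}{r(1-d)} .
\]
The first formula says that $(n+1)\mu=(\nu_1s+\nu_2\theta-Z\nu_1\theta)/3$. It also gives $|\mu|\le(0.0019+0.061+0.007)/0.95<0.074$. Since $m_1m_2$ and $m_3$ both lie in $[0,m_1/4]$, the second moment is within $0.001$ of $m_2$. Hence the variance lies in $[0.0768,0.086]$.

It remains to bound $\chi=(n+1)(\bar v-\mu)$. Write $\ln(W/W_0)=sJ(0)v+f(v)$. We have $|\psi-\psi(0)-\lambda v|\le r\zeta\bar J^2/16$. Together with the formula for $(\ln\omega)'$, this shows that the oscillation of $f$ is at most
\[
\frac{\bar J}8+\zeta\bar J\Big(1+\frac{\bar J}4+\frac{r\bar J}8\Big)\le\bar J\Big(\frac18+1.2\zeta\Big).
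\]
Pass from $W_0$ to $W$ in two stages, multiplying first by $e^{\alpha sJ(0)v}$ and then by $e^{\alpha f}$, with $\alpha$ running from $0$ to $1$. The logarithm of the total multiplier always has oscillation at most $0.048$. The variance therefore changes by a factor of at most $1.05$ in either direction, and stays in $[0.073,0.091]$.

In the first stage the derivative of the mean is $sJ(0)\Var v$, which contributes between $0.29s$ and $0.37\gamma s$ to $\chi$. In the second stage it is $\Cov(v,f)$, and $|\Cov(v,f)|\le\hf\sqrt{0.091}\,\bar J(\frac18+1.2\zeta)$. This contributes at most $0.09+0.84\zeta$ in absolute value.
\end{proof}

We now verify (\ref{goal}) in four cases, which are exhaustive because $t\in\hf\mathbb Z$. In the first two we use $0.84\zeta\le0.017(|t|+1)$ and $Z\ka^2\le1$.

Case (i): $t\le-\hf$. By Lemma \ref{Plem}, $-0.81\ka^2|t|\le\theta\le1.14s+0.0185|t|$. The fraction in $\Omega$ is thus at most $0.816s+0.335|t|$, and
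\[
\Omega\le-0.648|t|+0.238s+0.107<0 .
\]

Case (ii): $t\ge1+\frac38Z$. Here $-0.0185t\le\theta\le0.57+0.81\ka^2t$. The fraction is at least $-0.335t-0.231Z$, and
\[
\Omega\ge0.648t-0.607-0.231Z>0 .
\]

In the other two cases $0\le t\le1+\frac38Z$. Then $\zeta\le3\eta^2+\frac34\eta\le1.05\eta$, $\gamma\le1+1.12\eta^2$ and $\ka^2t/3\le0.159$. Put $P_0=s+\ka^2t/3$, and note the identity
\begin{equation}\label{id}
t-ZP_0/3=(1-\beta)(t-t^*).
\end{equation}
Lemma \ref{Plem} gives
\[
-0.088\le P_0-1.85\eta^2t\le P\le P_0+0.32\eta\le0.7 .
\]
Hence $-0.18\eta^2\le d\le1.78\eta^2$, and (\ref{nu}) yields
\[
1-0.09\eta\le\nu_1\le1+4\eta^2,\qquad1\le\nu_2\le1.05 .
\]
Since $\tanh\alpha\ge\alpha-\alpha^3/3$ for $\alpha\ge0$, we also have
\begin{equation}\label{th}
\theta\ge\alpha-\tfrac43\eta\alpha^3-1.85\eta^2t\qquad\text{for every }\alpha\in[0,P_0].
\end{equation}

Case (iii): $t^*+\hf<t\le1+\frac38Z$. We have $\nu_1\theta\le P_0+0.6\eta$, so $Z\nu_1\theta/3\le ZP_0/3+0.2$. By (\ref{th}) with $\alpha=s$,
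\[
(\nu_1s+\nu_2\theta)/3\ge0.66s-0.006-0.65\eta^2t .
\]
Also $\zeta\le(2t+1)\eta^2$ and $\eta^2t\le0.019+0.01(t-t^*)$. Using (\ref{id}), we obtain
\[
\Omega\ge\tfrac89(t-t^*)-0.33-2.33\eta^2t\ge0.865(t-t^*)-0.375>0 .
\]

Case (iv): $0\le t\le t^*-\hf$. Now $\eta t\le\frac3{16}$, $P_0\le s+\frac1{16}\le\frac9{16}$ and $\zeta\le2\max\{t^*,1\}/n\le0.0375$. By (\ref{th}) with $\alpha=P_0$, we have $\theta\ge P_0-0.59\eta$, so $Z\nu_1\theta/3\ge ZP_0/3-0.222$. Also $\theta\le s+0.095$, so $(\nu_1s+\nu_2\theta)/3\le0.7s+0.034$. Finally, $\chi\le0.375s+0.122$. By (\ref{id}),
\[
\Omega\le-\tfrac49+0.378+0.075s<0 .
\]
This establishes (\ref{goal}) and hence Theorem \ref{explicit}. \qed

\section{Proof of Theorem \ref{size}}

The main point is that one more observation does not improve the worst case unless it increases $r$.

\begin{lemma}\label{tooth}
Let $n\ge100$, $\vep\le0.1$, $16n\vep^4\le1$ and $\lceil2(n+1)\vep\rceil=\lceil2n\vep\rceil\ge3$. Then the minimum coverage probability over $[0,1]$ for sample size $n+1$ is at most that for sample size $n$.
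\end{lemma}

\begin{proof}
By Theorem \ref{explicit}, we can choose $\ell$ so that $\ell+1\in\{\ell_1,\ell_2\}$ and $c(\ell+1)$ is the minimum for sample size $n$. In the notation of Appendix B, $-\frac32<t\le t^*+\hf$. Lemma \ref{Plem} gives $P\le0.57+0.0185\cdot\frac32$ if $t<0$, and $P\le0.506+1.161(\frac1{16}+\frac1{60})$ if $t\ge0$. In both cases $P\le0.6$.

Let $Q=B_1-B_2$ and
\[
\Gamma=\Gamma_{\ell+1}-\Gamma_{\ell+r+1}=S(n,\ell+1,\ell+r,\tfrac un)+(\hf+v)Q .
\]
Then $\Gamma(\hf)=c(\ell+1)$, and $\Gamma'=qQ'$ by (\ref{Gam}). The solution of $q(v_0)=\vep$ is $v_0=\frac{n\vep-t+s}{n+1}\in(-\hf,0.12]$. The parameter $p'=(x+v_0)/n$ satisfies $p'=\frac{\ell+1}{n+1}+\vep$ and $1-p'=\hf+v_0-\vep$. Conditioning on the last trial shows that the coverage probability at $p'$ for sample size $n+1$ is
\begin{align*}
S(n+1,\ell+2,\ell+r+1,p')&=\Gamma(v_0)-\vep Q(v_0)\\
&=c(\ell+1)-\vep Q(\hf)-\int_{v_0}^{1/2}(q-\vep)Q'\,dv .
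\end{align*}
Since $-\psi(\hf)\le2\ka P-\ka\le0.2\ka$, we have
\[
-\vep Q(\hf)=\vep B_2(\hf)\big(1-e^{2\psi(1/2)}\big)\le0.04\ka B_2(\hf).
\]
The integrand is non-negative. For $v\ge0.12$ we have $q-\vep\ge v-0.12$ and $Q'\ge W_2\ge\ka B_2(\hf)$, because $\tau_2\ge r/4$ and $B_2$ is decreasing. So the integral is at least $0.07\ka B_2(\hf)$, and the lemma follows.
\end{proof}

We turn to the theorem. The value of $N$ cannot decrease when $\vep$ or $\delta$ is reduced, and it equals $101$ for $\vep=0.1$ and $\delta=0.05$ by Table 1 of \cite{Chen}. Hence $N\ge101$. The Chernoff--Hoeffding bound $1-C(p)\le2e^{-2n\vep^2}$ gives $N\le\frac1{18\vep^4}+1\le\frac1{16\vep^4}$. Moreover, $N\vep>1$, since otherwise $C(\hf)$ would be a sum of at most two binomial probabilities, each less than $0.1$.

Let $k=\lceil2(N-1)\vep\rceil$. If $k=\lceil2N\vep\rceil$, Lemma \ref{tooth} would make $N-1$ adequate. So $2(N-1)\vep\le k<2N\vep$, that is, $N=\lfloor\frac k{2\vep}\rfloor+1$.

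To bound $k$ we use the inequality of Zubkov and Serov \cite{ZS}: for $0<p<1$ and integers $1\le j\le np$,
\[
\Pr\{K<j\}\le\Phi\Big(-\sqrt{2n\mathscr K(j/n,p)}\Big)\le\Pr\{K\le j\}.
\]
The first inequality, together with $\mathscr K(x,p)\ge2(x-p)^2$ and symmetry, gives $1-C(p)\le2\Phi(-2(n\vep-1)/\sqrt n)$ for $n\vep\ge1$. So every $n\ge\frac{z^2}{4\vep^2}+\frac2\vep$ is adequate. Since $N-1$ is not adequate, $k<\frac{z^2}{2\vep}+5$.

For the lower bound, let $\alpha=\vep+\frac1N\le\min\{2\vep,0.11\}$. The power series of $\mathscr K$ gives $\mathscr K(\hf-\alpha,\hf)\le2\alpha^2(1+\alpha^2)$. Apply the second inequality with $n=N$, $p=\hf$ and $j=\lfloor N(\hf-\vep)\rfloor$. Since $N$ is adequate, we obtain $4N\alpha^2(1+\alpha^2)>z^2$. Therefore
\[
z^2(1-4\vep^2)<4N\alpha^2<2\vep(2N\vep+6)<2\vep(k+7),
\]
which is the required lower bound on $k$. \qed

\begin{thebibliography}{9}

\bibitem{BPR} L. Barabesi, L. Pratelli and P. Rigo, ``On the Chv\'atal--Janson conjecture,'' {\it Statistics and Probability Letters}, vol. 194, 2023.

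\bibitem{Chen} X. Chen, ``Exact computation of minimum sample size for estimation of binomial parameters,'' arXiv:0707.2113, 2007.

\bibitem{CC} X. Chen and Z. Chen, ``Exact sample size methods for estimating parameters of discrete distributions,'' arXiv:1211.1912, 2012.

\bibitem{Gamrot} W. Gamrot, ``On exact computation of minimum sample size for restricted estimation of a binomial parameter,'' {\it Journal of Statistical Planning and Inference}, vol. 143, 2013.

\bibitem{Janson} S. Janson, ``On the probability that a binomial variable is at most its expectation,'' {\it Statistics and Probability Letters}, vol. 171, 2021; arXiv:2009.13781.

\bibitem{RJ} E. Rahme and L. Joseph, ``Exact sample size determination for binomial experiments,'' {\it Journal of Statistical Planning and Inference}, vol. 66, pp. 83--93, 1998.

\bibitem{Sun} P. Sun, ``Strictly unimodality of the probability that the binomial distribution is more than its expectation,'' {\it Discrete Applied Mathematics}, vol. 301, 2021.

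\bibitem{ZS} A. M. Zubkov and A. A. Serov, ``A complete proof of universal inequalities for the distribution function of the binomial law,'' {\it Theory of Probability and Its Applications}, vol. 57, pp. 539--544, 2013.

\end{thebibliography}

\end{document}
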